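\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\nul}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\DeclareMathOperator{\tr}{tr}
\title{\textbf{Asymptotically Optimal Paired Comparison Designs for Interactions without the Indifference Assumption}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
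The known optimal designs for choices between two alternatives with many interacting qualitative attributes assume that respondents are indifferent. We remove this assumption for approximate designs in the Bradley--Terry model, with full or partial profiles, when the number $S$ of attributes shown is large. The common number of levels and the largest number $t$ of interacting attributes are fixed. Locally $D$-optimal designs are asymptotically as informative as under indifference whenever the standard deviation $\sigma$ of the utilities is $o(S^t)$. For full profiles this range is sharp. For independent normal priors with one variance per order, the Bayesian problem reduces to maximizing a function of one variable that does not involve the prior mean. This requires a similar growth condition and, for two-level attributes, a bound on the variances of even order. For even $t$, full profiles and $\sigma\geq1$, the worst-case loss in the log determinant is of exact order $\sigma+\log^{t+1}S$, apart from an explicit parity term for two-level attributes.
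\end{abstract}

\section{Introduction}
In a paired comparison experiment a respondent chooses between two alternatives that are described by the levels of $K$ attributes. Either all attributes are shown (full profiles) or only $S$ of them (partial profiles of strength $S$). Optimal designs for such experiments are described by the comparison depth, which counts the attributes in which the two alternatives differ. They were found for main effects by Gra{\ss}hoff et al.\ (2004), and for first-order interactions by van Berkum (1987), Street et al.\ (2001) and Gra{\ss}hoff et al.\ (2003). Second-order interactions were treated by Nyarko and Schwabe (2019), and third-order interactions by Nyarko (2019a, 2019b). For two-level attributes and third-order interactions, Nyarko (2019a) shows that two pairs of adjacent depths suffice.

These results apply to the choice model of Bradley and Terry (1952) only at the parameter value $\bbeta=\nul$, where all alternatives are equally attractive (see Gro{\ss}mann and Schwabe, 2015). An experimenter rarely believes in this value, and this is the standard objection to the theory. Mao and Kessels (2026), for example, raise it against the existing results on partial profiles with interactions.

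Much less has been proved for $\bbeta\neq\nul$. Huber and Zwerina (1996) proposed to modify a design so that competing alternatives have similar utilities, and showed numerically that this \emph{utility balance} can pay for the resulting loss of orthogonality. Bayesian designs are constructed by search algorithms (S\'andor and Wedel, 2001; Kessels et al., 2011; Mao and Kessels, 2026). The analytic results known to us use an unrestricted quantitative attribute to adjust the utilities (Kanninen, 2002; Gra{\ss}hoff et al., 2013), or they concern very small models or unstructured alternatives (Gra{\ss}hoff and Schwabe, 2008; Kahle et al., 2021; R\"ottger et al., 2022).

Here we solve the problem for qualitative attributes asymptotically, as $S\to\infty$ with the number of levels and the order of the interactions fixed. Theorem~\ref{th:bayes} gives the optimal value of the local and the Bayesian $D$-criterion under explicit conditions on the prior. In that range the prior variances determine the optimal relative depths, while the prior mean only determines which pairs should be used. Utility balance turns out to be necessary, and its cost is negligible. Theorem~\ref{th:sharp} treats local optimality when the largest number of interacting attributes is even, and for full profiles it finds the worst-case cost up to a constant factor. This is precise enough to show that the depths of the indifference theory for third-order interactions persist, up to a bounded deviation, when the standard deviation of the utilities is $o(S)$.

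The idea of balancing is due to Huber and Zwerina (1996). Our tools for controlling its cost are the transportation inequality of Marton (1986) and hypercontractivity (see O'Donnell, 2014).

Section~2 introduces the choice model and the criteria, and Section~3 specifies the interactions and the prior. The results are stated in Section~4 and discussed in Section~5. The proofs are collected in the Appendix.

\section{General Setting}
An alternative $\bi$ has utility $U_{\bbeta}(\bi)=\ff(\bi)^\top\bbeta$, where $\ff$ is a vector of $p$ regression functions. Put $\Delta_{\bbeta}=U_{\bbeta}(\bi)-U_{\bbeta}(\bj)$. In the Bradley--Terry model, $\bi$ is chosen from the pair $(\bi,\bj)$ with probability $1/(1+e^{-\Delta_{\bbeta}})$.

A design $\xi$ is a probability distribution on the available pairs. Twice its Fisher information per observation is
\[
\M(\xi,\bbeta)=\E_\xi\big[\lambda(\Delta_{\bbeta})\,\ba\ba^\top\big],\qquad
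\ba=\frac{\ff(\bi)-\ff(\bj)}{\sqrt2},\qquad \lambda(x)=\frac1{\cosh^2(x/2)} .
\]
We have $e^{-|x|}\leq\lambda(x)\leq\min(1,4e^{-|x|})$ and $|\lambda'|\leq1$. At $\bbeta=\nul$ the weight $\lambda$ equals one, and the design problem is that of the linear paired comparison model.

A design is locally $D$-optimal at $\bbeta$ if it maximizes
\[
\Phi(\xi,\bbeta)=p^{-1}\log\det\M(\xi,\bbeta).
\]
The maximum is denoted by $\Phi^*(\bbeta)$. Differences of $\Phi$ are logarithms of $D$-efficiencies, and $\lambda\leq1$ gives $\Phi^*(\bbeta)\leq\Phi^*(\nul)$. A design is Bayesian $D$-optimal if it maximizes the prior expectation $\Psi(\xi)=\E_{\bbeta}\Phi(\xi,\bbeta)$.

\section{Higher-Order Interactions Model}
Each of the $K$ attributes has the levels $1,\dots,v$, where $v\geq2$. Both alternatives of a pair show the same $S\leq K$ attributes, and level $0$ marks an attribute that is not shown. The model contains all effects of up to $t\geq1$ attributes. Thus $t=1$ is the main effects model, and $v=2$, $t=4$ is the third-order interactions model of Nyarko (2019a). For brevity, an effect of $r$ attributes is said to have order $r$.

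Let $\bg(1),\dots,\bg(v)\in\mathbb{R}^{v-1}$ be an orthonormal contrast coding, so that $\bg(i)^\top\bg(j)$ equals $v-1$ for $i=j$ and $-1$ otherwise. Let $\bg(0)=\nul$, and put
\[
p_r=\binom Kr(v-1)^r,\quad q_r=\binom Sr(v-1)^r,\quad p=\sum_{r=1}^tp_r,\quad q=\sum_{r=1}^tq_r .
\]
The vector $\ff$ consists of the blocks
\[
\ff_A(\bi)=(p_r/q_r)^{1/2}\bigotimes_{k\in A}\bg(i_k),\qquad A\subseteq\{1,\dots,K\},\quad 1\leq r=|A|\leq t .
\]
The choice of coding does not affect $D$-efficiencies. With this one, a uniformly distributed profile satisfies $\E\ff=\nul$ and $\E\ff\ff^\top=\Id$. Hence the Euclidean norm $\|\bbeta\|$ is the standard deviation of the utility of a random profile. If the part-worths, that is, the coefficients of the unscaled products, are bounded, then $\|\bbeta\|=O(S^{t/2})$.

The comparison depth $d=d(\bi,\bj)$ is the number of attributes in which $\bi$ and $\bj$ differ. We write $\bar\xi_d$ for the uniform design on the pairs of depth $d$, and $\bar\xi$ for the uniform design on all pairs, including those of depth zero.

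For a shown attribute $k$ let $u_k=1$ if $i_k=j_k$, and $u_k=-1/(v-1)$ otherwise. The average of $\prod_{k\in A}u_k$ over all sets $A$ of $r$ shown attributes depends only on $d$. It is the normalized Krawtchouk polynomial $Q_r(d)$. The components of $\ba$ of order $r$ have squared norm $p_r(1-Q_r(d))$, so that
\begin{equation}\label{eq:trace}
\frac1p\tr\M(\xi,\bbeta)=\E_\xi\big[\lambda(\Delta_{\bbeta})h(d)\big],\qquad
h(d)=\sum_{r=1}^t\frac{p_r}{p}\big(1-Q_r(d)\big)\in[0,2].
\end{equation}

The prior is normal with an arbitrary mean $\bb$ and a diagonal covariance matrix $\bSigma$, in which each component of order $r$ has variance $\tau_r^2/p_r$. Thus $\tau_r\geq0$ is the prior standard deviation of the part of order $r$ in the utility of a profile. Put $T=1+\max_r\tau_r$. For $v=2$, and only then, we assume that
\begin{equation}\label{eq:prior}
T\leq\Gamma\big(1+\max_{r\ \mathrm{odd}}\tau_r\big)
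\end{equation}
for a fixed constant $\Gamma\geq1$. This holds, for example, if the $\tau_r$ are bounded or if $\tau_1$ is the largest of them. Local optimality at $\bb$ is the case $\tau_1=\dots=\tau_t=0$.

Throughout, $c$ and $C$ are positive constants that depend only on $v$, $t$ and $\Gamma$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$. \emph{All results are stated for $S\geq S_0(v,t,\Gamma)$.} They are uniform in $K\geq S$ unless full profiles are specified.

\section{Optimal Designs}
Our designs sort the alternatives into classes of nearly equal utility and compare alternatives within the same class. Some contrasts cannot be estimated from such pairs, so a fraction $S^{-t}$ of random pairs is added. The first lemma shows that random pairs are very poor in only a few directions, whatever the parameter is.

\begin{lemma}\label{lem:random}
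Let $S=K$. For every $\bbeta$ the $j$th smallest eigenvalue of $\M(\bar\xi,\bbeta)$ is at least $c\,j^{-2}\exp(-C\|\bbeta\|/j^2)$.
\end{lemma}

The second lemma shows that a design of any depth can be balanced by changing few levels.

\begin{lemma}\label{lem:transport}
Let $S=K$, let the alternatives be partitioned into $n$ classes, and let $(\bi,\bj')$ have distribution $\bar\xi_d$. Then $(\bi,\bj')$ can be coupled with a uniformly distributed alternative $\bj$ that lies in the class of $\bi$ and satisfies $\E\,d(\bj,\bj')\leq\sqrt{2S\log n}$.
\end{lemma}

For a relative depth $\delta\in[0,1]$ put $\rho=1-v\delta/(v-1)$ and
\[
s(\delta)=\sum_{r=1}^t\tau_r^2(1-\rho^r),\qquad
H(\delta)=(1-\rho^t)\,w(s(\delta)),\qquad H^*=\max_{0\leq\delta\leq1}H(\delta).
\]
Here $w(s)=\E\lambda(\sqrt{2s}\,Z)$ for a standard normal variable $Z$. The function $H$ does not involve $\bb$.

\begin{theorem}\label{th:bayes}
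Consider the prior of Section~3, subject to \eqref{eq:prior} if $v=2$.\\
$\mathrm{(a)}$ Every design satisfies
\[
\Psi(\xi)\leq\log H^*+\frac CS-c\,\E_\xi\Big[1-\frac{H(d/S)}{H^*}+\min\Big(1,\frac{\Delta_{\bb}^2}{T^2}\Big)\Big].
\]
$\mathrm{(b)}$ For every prior mean $\bb$ there is a design with
\[
\Psi(\xi)\geq\log H^*-C\Big(S^{-1/5}+\frac{\|\bb\|+T}{S^t}\Big).
\]
$\mathrm{(c)}$ If $S=K$ and all $\tau_r$ vanish, then for every $\sigma>0$ there is a $\bb$ with $\|\bb\|=\sigma$ and $\Phi^*(\bb)\leq\log H^*+C/S-c\,\sigma/S^t$.
\end{theorem}

Comparing (a) with (b) gives the following consequence.

\begin{corollary}\label{cor:bayes}
In the setting of Theorem~\ref{th:bayes} let $S\to\infty$ with $\|\bb\|+T=o(S^t)$. Then $\max_\xi\Psi(\xi)-\log H^*\to0$. Under any Bayesian $D$-optimal designs, $H(d/S)/H^*\to1$ and $\Delta_{\bb}/T\to0$ in probability.

In particular, if $\|\bbeta\|=o(S^t)$, then $\Phi^*(\bbeta)-\Phi^*(\nul)\to0$, and under any locally $D$-optimal designs the choice probabilities tend to $1/2$ in probability.
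\end{corollary}

The local statement covers all parameters with bounded part-worths. By Theorem~\ref{th:bayes}(c), its range cannot be enlarged for full profiles.

The pairs do have to be adapted to the parameter. Fix a design and let $\bbeta$ be uniform on the sphere of radius $\sigma$. Then $\Delta_{\bbeta}$ has density at most $C\sqrt p/(\sigma\|\ba\|)$, so the mean of $\tr\M(\xi,\bbeta)$ is at most $Cp/\sigma$. Hence every fixed design, including the optimal design under indifference, has $e^{\Phi(\xi,\bbeta)}\leq C/\sigma$ for some $\bbeta$ of norm $\sigma$.

The effect of the prior variances can be read off from $H$, because $\sqrt s\,w(s)$ increases to a finite limit. If $\tau_r=0$ for all $r<t$, then $H$ is an increasing function of $1-\rho^t$. The optimal relative depth is then $(v-1)/v$ for even $t$ and $1$ for odd $t$, as under indifference. If only the main effects are uncertain and $\tau_1\to\infty$, then $\tau_1H$ converges uniformly to a multiple of $(1-\rho^t)/\sqrt{1-\rho}$. For $t=4$ this limit is largest where $7\rho^3=1+\rho+\rho^2$. With two levels and third-order interactions, the optimal relative depth thus moves from $1/2$ to about $0.16$.

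We now turn to local optimality for even $t$, where the error can be determined much more precisely. Call a depth \emph{admissible} if it is even or if $v\geq3$. Let $h^*$ be the maximum of $h(d)$ over all depths, and $h^\circ$ the maximum over the admissible depths.

\begin{lemma}\label{lem:shape}
Let $t$ be even. As a polynomial in a real variable, $h$ has local maxima at points $d_-\leq d_+$, which coincide for $t=2$, with the following properties.\\
$\mathrm{(a)}$ The points $d_\pm$, and the depths attaining $h^*$ or $h^\circ$, lie within $C\sqrt S$ of $(v-1)S/v$.\\
$\mathrm{(b)}$ $h^*-1\asymp S^{-t/2}$ and $h^*-h^\circ\leq CS^{-t/2-1}$.\\
$\mathrm{(c)}$ Put $e(d)=\min(|d-d_-|,|d-d_+|)$. If $e(d)\geq1$, then
\[
h^*-h(d)\geq cS^{-t/2-1}\min(e(d)^2,S).
\]
\end{lemma}

Neighbouring depths therefore differ very little, and the balancing has to preserve the depth exactly. The next lemma achieves this. It is related to the theorem of Frankl and R\"odl (1987) on forbidden distances, where the same parity restriction appears.

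\begin{lemma}\label{lem:exact}
Let $S=K$, and let $d$ be an admissible depth within $C\sqrt S$ of $(v-1)S/v$. Let the alternatives be partitioned into at most $S^{3t+4}$ classes. Then there is a design $\zeta$ under which both alternatives are uniformly distributed and lie in the same class, the depth equals $d$ with probability at least $1-S^{-t}$, and
\[
\|\M(\zeta,\nul)-\Id\|_F^2\leq C\log^tS .
\]
\end{lemma}

Here $\|\cdot\|_F$ is the Frobenius norm. So balancing moves only $O(\log^tS)$ of the roughly $S^t$ eigenvalues by a fixed amount.

\begin{theorem}\label{th:sharp}
Let $t$ be even.\\
$\mathrm{(a)}$ We have $h^*-1-CS^{-t}\leq\Phi^*(\nul)\leq h^*-1$, and for every $\bbeta$
\[
\Phi^*(\bbeta)\geq h^\circ-1-C\,\frac{\|\bbeta\|+\log^{t+1}S}{S^t}.
\]
$\mathrm{(b)}$ For $S=K$ this is sharp. Uniformly in $\sigma\geq1$,
\[
\sup_{\|\bbeta\|\leq\sigma}p\big(\Phi^*(\nul)-\Phi^*(\bbeta)\big)-p(h^*-h^\circ)\ \asymp\ \sigma+\log^{t+1}S .
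\]
\end{theorem}

The three terms of the loss have different causes. A dominant attribute produces $\sigma$. Lexicographic preferences on about $\log S$ attributes produce $\log^{t+1}S$. Equally important two-level attributes produce $p(h^*-h^\circ)$, because they cannot be balanced at an odd depth.

\begin{corollary}\label{cor:depth}
Let $t\geq4$ be even, let $S\to\infty$ with $\|\bbeta\|=o(S^{t/2-1})$, and let $\xi^*$ be any locally $D$-optimal design at $\bbeta$. Then $\E_{\xi^*}\min(e(d)^2,S)$ remains bounded. If $h^\circ=h^*$, then the total weight of the at most four depths $\lfloor d_\pm\rfloor$ and $\lceil d_\pm\rceil$ tends to one.
\end{corollary}

These four depths do not depend on $\bbeta$. The condition $h^\circ=h^*$ always holds for $v\geq3$. It also holds for $v=2$ if $S=K$ is even. Indeed, for $v=2$ and $S=K$, the number $1+p(1-h(d))$ is the coefficient of $x^t$ in $(1-x)^{d-1}(1+x)^{S-d}$, and so $h(d)=h(S+1-d)$ for even $t$.

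For third-order interactions with $v=2$ and $S=K$, this coefficient gives
\[
p\,h(d)=\text{const}-\frac{\big((S+1-2d)^2-(3S-7)\big)^2}{24},\qquad
d_\pm=\frac{S+1\pm\sqrt{3S-7}}2 .
\]
All optimal depths that Nyarko (2019a) computed for $\bbeta=\nul$ and $5\leq S\leq12$ are adjacent to these two points. Corollary~\ref{cor:depth} shows that, for large even $S$, the adjacent depths carry almost all the weight whenever $\|\bbeta\|=o(S)$.

For odd $S$ the parity term can dominate the logarithmic one. Given a large even number $m$, choose $S\equiv m+1\pmod4$ with $|3S-7-m^2|\leq6$. Then both best depths $(S+1\pm m)/2$ are odd, and $p(h^*-h^\circ)\asymp S$.

\section{Discussion}
When many attributes are shown, the indifference theory gives the right benchmark for local optimality far away from $\bbeta=\nul$. What fails is the uniform choice of the pairs within a depth. There are so many such pairs that those of nearly equal utility retain almost all the information. Uncertainty about the parameter acts differently from a known nonzero value. It lowers the attainable information to the order $1/T$, and it can shift the optimal depth.

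The results are asymptotic and concern approximate designs. The constants have not been made explicit, so the bounds do not certify a design for a small profile strength. The rate $S^{-1/5}$ in Theorem~\ref{th:bayes} is not claimed to be sharp. The exact order of the loss remains open for odd $t$ and for partial profiles.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bradley, R.\,A. and Terry, M.\,E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345.

Frankl, P. and R\"odl, V. (1987). Forbidden intersections. \emph{Trans. Amer. Math. Soc.}, 300:259--286.

Gra{\ss}hoff, U., Gro{\ss}mann, H., Holling, H. and Schwabe, R. (2003). Optimal paired comparison designs for first-order interactions. \emph{Statistics}, 37:373--386.

Gra{\ss}hoff, U., Gro{\ss}mann, H., Holling, H. and Schwabe, R. (2004). Optimal designs for main effects in linear paired comparison models. \emph{J. Statist. Plann. Inference}, 126:361--376.

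Gra{\ss}hoff, U., Gro{\ss}mann, H., Holling, H. and Schwabe, R. (2013). Optimal design for discrete choice experiments. \emph{J. Statist. Plann. Inference}, 143:167--175.

Gra{\ss}hoff, U. and Schwabe, R. (2008). Optimal design for the Bradley--Terry paired comparison model. \emph{Stat. Methods Appl.}, 17:275--289.

Gro{\ss}mann, H. and Schwabe, R. (2015). Design for discrete choice experiments. In \emph{Handbook of Design and Analysis of Experiments}, 787--831. Chapman and Hall/CRC.

Huber, J. and Zwerina, K. (1996). The importance of utility balance in efficient choice designs. \emph{J. Marketing Res.}, 33:307--317.

Kahle, T., R\"ottger, F. and Schwabe, R. (2021). The semi-algebraic geometry of saturated optimal designs for the Bradley--Terry model. \emph{Algebraic Statistics}, 12. arXiv:1901.02375.

Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. In \emph{Proc. 29th FOCS}, 68--80.

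Kanninen, B.\,J. (2002). Optimal design for multinomial choice experiments. \emph{J. Marketing Res.}, 39:214--227.

Kessels, R., Jones, B. and Goos, P. (2011). Bayesian optimal designs for discrete choice experiments with partial profiles. \emph{J. Choice Modelling}, 4:52--74.

Mao, Y. and Kessels, R. (2026). Simulated annealing for model-robust partial profile choice designs in healthcare preference studies. arXiv:2604.04294.

Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32:445--446.

Nyarko, E. (2019a). Optimal $2^K$ paired comparison designs for third-order interactions. arXiv:1908.06092.

Nyarko, E. (2019b). Optimal designs for third-order interactions in paired comparison experiments. arXiv:1912.01578.

Nyarko, E. and Schwabe, R. (2019). Optimal designs for second-order interactions in paired comparison experiments with binary attributes. \emph{J. Stat. Theory Pract.}, 13. arXiv:1811.10973.

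O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

R\"ottger, F., Kahle, T. and Schwabe, R. (2022). Optimal designs for discrete choice models via graph Laplacians. arXiv:2208.08926.

S\'andor, Z. and Wedel, M. (2001). Designing conjoint choice experiments using managers' prior beliefs. \emph{J. Marketing Res.}, 38:430--444.

Street, D.\,J., Bunch, D.\,S. and Moore, B.\,J. (2001). Optimal designs for $2^k$ paired comparison experiments. \emph{Comm. Statist. Theory Methods}, 30:2149--2171.

van Berkum, E.\,E.\,M. (1987). \emph{Optimal Paired Comparison Designs for Factorial Experiments}. CWI Tract 31, Amsterdam.
\par\endgroup

\section*{Appendix}
We begin with some standard facts. Functions on $\{1,\dots,v\}^S$ are considered under the uniform distribution $\Prob$. The components of the products $\bg_A=\bigotimes_{k\in A}\bg(i_k)$, for all subsets $A$, form an orthonormal basis. A function has degree at most $r$ if its expansion involves only sets with $|A|\leq r$.

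Such a function $u$ satisfies the hypercontractive inequality (O'Donnell, 2014, Theorem~10.21)
\begin{equation}\label{eq:hyper}
\|u\|_\ell\leq(v\ell)^{r/2}\|u\|_2,\qquad\ell\geq2 .
\end{equation}
Now let $u$ be any function with $|u|\leq1$ and $\E|u|\leq\alpha\leq1$, and let $u_{\leq r}$ be its part of degree at most $r$. Apply H\"older's inequality and \eqref{eq:hyper} to $\|u_{\leq r}\|_2^2=\E[u\,u_{\leq r}]$. This gives the level inequalities, which go back to Kahn et al.\ (1988):
\begin{equation}\label{eq:level}
\|u_{\leq r}\|_2^2\leq(v\ell)^r\alpha^{2-2/\ell},\qquad
\|u_{\leq r}\|_2^2\leq e\,\alpha^2\big(2v\log(e/\alpha)\big)^r .
\end{equation}
The second follows from the first with $\ell=2\log(e/\alpha)$.

The mean of $\bg(j)$ over the levels $j\neq i$ is $-\bg(i)/(v-1)$. Hence, for full profiles and $(\bi,\bj)$ distributed as $\bar\xi_d$,
\begin{equation}\label{eq:eigen}
\E[\bg_A(\bj)\mid\bi]=Q_{|A|}(d)\,\bg_A(\bi)\qquad\text{for all }A .
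\end{equation}
It follows, for every $K\geq S$, that $\M(\bar\xi_d,\nul)$ is diagonal with entries $1-Q_r(d)$ in order $r$.

With $\delta=d/S$ we have $Q_0=1$, $Q_1=\rho$ and $0\leq1-Q_r\leq2r\delta$. The identity $u_k^2=((v-2)u_k+1)/(v-1)$ gives the recurrence
\begin{equation}\label{eq:rec}
\rho\,Q_r=\frac{S-r}S\,Q_{r+1}+\frac rS\cdot\frac{(v-2)Q_r+Q_{r-1}}{v-1}.
\end{equation}
We also use that $p_r/p\leq CS^{r-t}$ and $q\asymp S^t$.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Since $\M(\bar\xi,\nul)=\Id$, we may assume $\sigma=\|\bbeta\|>0$. Fix $\varepsilon>0$ with $(4v)^t\sqrt{2\varepsilon}\leq1/4$. Divide $[-\sigma/\sqrt\varepsilon,\sigma/\sqrt\varepsilon]$ into $n$ equal intervals. Keep those preimages $D$ under $U_{\bbeta}$ that have $\Prob(D)\geq\varepsilon/n$, and let $G$ be their union. By Chebyshev's inequality, $\Prob(G^c)\leq2\varepsilon$.

Let $\be$ be a unit vector and $u=\be^\top\ff$. The pairs in $D\times D$ contribute at least
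\[
e^{-C\sigma/n}\,\Prob(D)\Big(\E[u^21_D]-\frac{\E[u1_D]^2}{\Prob(D)}\Big)\geq0
\]
to $\be^\top\M(\bar\xi,\bbeta)\be$. By \eqref{eq:hyper}, $\E[u^21_{G^c}]\leq\|u\|_4^2\sqrt{2\varepsilon}\leq1/4$. Summing over $D$ gives
\[
\M(\bar\xi,\bbeta)\succeq\frac\varepsilon n\,e^{-C\sigma/n}\Big(\frac34\Id-\N\Big),\qquad
\N=\sum_D\frac{\E[\ff1_D]\,\E[\ff1_D]^\top}{\Prob(D)} .
\]
By \eqref{eq:level} with $\ell=8$,
\[
\tr\N\leq(8v)^t\sum_D\Prob(D)^{3/4}\leq(8v)^tn^{1/4}.
\]

For $j>4(8v)^{2t}$ take $n=j^2$. Then fewer than $j$ eigenvalues of $\N$ exceed $1/2$, and the claim follows. For the boundedly many other $j$ take $n=1$. Then $\E u=0$ gives $\be^\top\N\be=\E[u1_{G^c}]^2/\Prob(G)\leq2\varepsilon/(1-2\varepsilon)\leq1/2$. So all eigenvalues of $\M(\bar\xi,\bbeta)$ are at least $(\varepsilon/4)e^{-C\sigma}$, which gives the claim after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
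The inequality of Marton (1986) states that a distribution with relative entropy $I$ with respect to a product measure on $S$ coordinates can be coupled with that measure at expected Hamming distance at most $\sqrt{SI/2}$.

Let $D$ be a class. The conditional distribution of $\bj'$ given $\bi\in D$ has density at most $1/\Prob(D)$ with respect to $\Prob$, and so has the uniform distribution on $D$. Both therefore have relative entropy at most $\log(1/\Prob(D))$. By the triangle inequality they can be coupled with each other at expected distance at most $\sqrt{2S\log(1/\Prob(D))}$.

Given $\bi\in D$ and $\bj'$, draw $\bj$ from this coupling. Given $\bi\in D$, the alternative $\bj$ is uniform on $D$, and hence it is uniform overall. Averaging over $D$ with Jensen's inequality gives the bound.
\end{proof}

The next lemma contains the step common to both theorems. It adds the random pairs and passes from full to partial profiles.

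Let $B$ be a uniformly chosen set of $S$ attributes, and let $\ff^B$ be the $q$-dimensional regression vector of the full profile model on $B$. For profiles that show $B$ we have $\ff=\W_B\ff^B$, where $\W_B$ embeds the coordinates and multiplies those of order $r$ by $(p_r/q_r)^{1/2}$. Thus
\begin{equation}\label{eq:W}
\E_B\W_B\W_B^\top=\Id,\qquad\W_B^\top\W_B\preceq(p_t/q_t)\Id .
\end{equation}
The parameter of the model on $B$ is $\bbeta_B=\W_B^\top\bbeta$, and $\E_B\|\bbeta_B\|\leq\|\bbeta\|$. Its prior is that of Section~3 for full profiles, with mean $\bb_B=\W_B^\top\bb$ and the same $\tau_r$. We write $\M_B(\cdot)$ for information matrices in this model at $\bbeta_B$. Put
\[
\phi(x)=x-1-\log x\geq0,\qquad\psi(x)=\min\big(|x-1|,(x-1)^2\big).
\]
These functions act on symmetric matrices through their eigenvalues.

\begin{lemma}\label{lem:mix}
For each $B$ let $\zeta_B$ be a design for the full profile model on $B$. Let $\xi$ first draw $B$ and then a pair from $\xi_B=(1-S^{-t})\zeta_B+S^{-t}\bar\xi$. Then $\Phi(\xi,\bbeta)\geq\log\kappa-\E_BR_B$ for all $\bbeta$ and $0<\kappa\leq2$, where
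\begin{align*}
R_B&=1-\frac{1-S^{-t}}\kappa\,\E_{\zeta_B}\big[\lambda(\Delta_{\bbeta})h(d)\big]+\frac C{S^t}\big(\|\bbeta_B\|+L_B\log S\big),\\
L_B&=1+\tr\psi\big(\M_B(\zeta_B)/\kappa\big)+S^{-t}\tr\M_B(\bar\xi)/\kappa .
\end{align*}
\end{lemma}

\begin{proof}
Write $\M=\M(\xi,\bbeta)=\E_B\W_B\M_B(\xi_B)\W_B^\top$. By the definition of $\phi$,
\[
\Phi(\xi,\bbeta)=\log\kappa+\frac{\tr\M}{\kappa p}-1-\frac1p\tr\phi(\M/\kappa).
\]
In view of \eqref{eq:trace}, it remains to bound the last term.

Let $y_1\leq\dots\leq y_q$ be the eigenvalues of $\M_B(\xi_B)/\kappa$, with orthonormal eigenvectors $\be_{B,j}$. The eigenvalue of $\M/\kappa$ at a unit eigenvector $\be$ is $\E_B\sum_j(\be^\top\W_B\be_{B,j})^2y_j$. By \eqref{eq:W} this is a convex combination of the $y_j$. Apply Jensen's inequality and sum over an eigenbasis of $\M$. Using \eqref{eq:W} again, we obtain
\[
\frac1p\tr\phi(\M/\kappa)\leq\frac1{q_t}\,\E_B\sum_j\phi(y_j).
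\]

Let $x_1\leq\dots\leq x_q$ be the eigenvalues of $\M_B(\zeta_B)/\kappa$. Since $y_j\geq(1-S^{-t})x_j$, comparing traces gives
\[
\sum_j|y_j-x_j|\leq S^{-t}\tr\M_B(\bar\xi)/\kappa+S^{-t}\sum_jx_j .
\]
The function $\psi$ is $2$-Lipschitz, and $x\leq2+\psi(x)$. Hence $\sum_j\psi(y_j)\leq CL_B$.

If $y_j\geq1/2$, then $\phi(y_j)\leq2\psi(y_j)$. If $y_j<1/2$, then $\psi(y_j)\geq1/4$. In that case Lemma~\ref{lem:random} and $\M_B(\xi_B)/\kappa\succeq\frac12S^{-t}\M_B(\bar\xi)$ give
\[
\phi(y_j)\leq\log(1/y_j)\leq C\psi(y_j)\log S+C\|\bbeta_B\|/j^2 .
\]
Summation yields $\sum_j\phi(y_j)\leq C(\|\bbeta_B\|+L_B\log S)$.
\end{proof}

If $\|\bb_B\|\leq S^{t+1}$, we define the \emph{utility classes} of the profiles on $B$ as follows. Divide $[-S^{2t+1},S^{2t+1}]$ into intervals of length $S^{-t-2}$ and take their preimages under $U_{\bb}$. The remaining profiles form one outer class, whose probability is at most $S^{-2t}$ by Chebyshev's inequality. There are at most $S^{3t+4}$ classes.

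Finally, Hadamard's inequality shows that for $\M=\M(\xi,\bbeta)$ with diagonal entries $M_{ll}$, and for all $\kappa>0$,
\begin{equation}\label{eq:had}
\log\det(\M/\kappa)\leq\tr\M/\kappa-p-\sum_{l=1}^p\phi(M_{ll}/\kappa).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
Fourier inversion for the logistic density $\lambda/4$ gives
\[
\lambda(x)=\int e^{\mathrm{i}x\omega}\nu(\omega)\,d\omega,\qquad\nu(\omega)=\frac{2\omega}{\sinh(\pi\omega)}>0 .
\]
Hence $w(s)=\int e^{-s\omega^2}\nu(\omega)\,d\omega$, and therefore
\begin{equation}\label{eq:w}
w(s)\asymp(1+s)^{-1/2},\qquad|(\log w)'(s)|\leq C/(1+s).
\end{equation}

For a pair of depth $d=\delta S$, the prior variance of $\Delta_{\bbeta}$ is $2s_d$, where $s_d=\ba^\top\bSigma\ba=\sum_r\tau_r^2(1-Q_r(d))$. From \eqref{eq:rec} we get $Q_{r+1}=\rho Q_r+O(\delta/S)$, so that $Q_r=\rho^r+O(\delta/S)$ for $r\leq t$. Thus
\[
h(d)=1-\rho^t+O(\delta/S),\qquad s_d=s(\delta)+O(T^2\delta/S).
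\]
We always have $0\leq1-\rho^r\leq2r\delta$, and $1-\rho^r\geq c\delta$ if $v\geq3$ or $r$ is odd. Together with \eqref{eq:prior}, this gives $1+s(\delta)\asymp1+T^2\delta$. Now \eqref{eq:w} yields $w(s_d)=w(s(\delta))(1+O(1/S))$ and $\delta\,w(s(\delta))\leq C\sqrt\delta/T$. In particular $H(\delta)\leq C\sqrt\delta/T$, whereas $H((v-1)/v)\geq c/T$. Consequently, if $\delta^*$ is any maximizer of $H$,
\begin{equation}\label{eq:H}
H^*\asymp1/T,\qquad\delta^*\geq c,\qquad h(d)w(s_d)=H(d/S)+O(H^*/S).
\end{equation}

(a) Let $\bar\lambda$ be the prior mean of $\lambda(\Delta_{\bbeta})$ for a given pair. Then
\[
w(s_d)-\bar\lambda=\int\big(1-\cos(\Delta_{\bb}\omega)\big)e^{-s_d\omega^2}\nu(\omega)\,d\omega
\geq c\,w(s_d)\min(1,\Delta_{\bb}^2/T^2),
\]
as is seen by restricting the integral to $|\omega|\leq(1+s_d)^{-1/2}$. Put $x=1-H(d/S)/H^*$ and $y=c\min(1,\Delta_{\bb}^2/T^2)$. Both lie in $[0,1]$, so \eqref{eq:H} gives
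\[
h(d)\bar\lambda/H^*\leq(1-x)(1-y)+C/S\leq1-(x+y)/2+C/S .
\]
By concavity of the logarithm and \eqref{eq:trace}, $\Psi(\xi)\leq\log\E_\xi[h(d)\bar\lambda]$. This proves (a).

(b) We apply Lemma~\ref{lem:mix} with $\kappa=H^*$. It suffices to find, for each $B$, a design $\zeta_B$ with
\begin{equation}\label{eq:goal}
\E_{\bbeta}R_B\leq C\big(S^{-1/5}+(\|\bb_B\|+T)/S^t\big).
\end{equation}
Note that $\E_{\bbeta}\|\bbeta_B\|\leq\|\bb_B\|+CT$. Also $\E_{\bbeta}\tr\M_B(\bar\xi)\leq CqH^*$, by \eqref{eq:H} for full profiles.

If $\|\bb_B\|+T>S^{t+1}$, take $\zeta_B=\bar\xi$. Since $\psi(x)\leq1+x$, we have $\E_{\bbeta}L_B\leq Cq$, and \eqref{eq:goal} follows.

Now let $\|\bb_B\|+T\leq S^{t+1}$. In the rest of part (b), the symbols $\ff$, $\ba$ and $\bSigma$ refer to the full profile model on $B$. Put $\eta=(\log S/S)^{1/4}$. Apply Lemma~\ref{lem:transport} to the utility classes and the depth $d^*=\lfloor\delta^*S\rfloor$, so that $\E\,d(\bj,\bj')\leq C\eta^2S$.

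Let $G$ be the event that $d(\bj,\bj')\leq\eta S$ and that $\bi$ is not in the outer class. Its complement has probability at most $C\eta$. Let $\zeta_B$ present $(\bi,\bj)$ on $G$ and $(\bi,\bi)$ otherwise. Write $\M=\M_B(\zeta_B)$ and $\bar\M=\E_{\bbeta}\M$.

\emph{The mean of $\M$.} Put $w^*=w(s(\delta^*))$. By \eqref{eq:w} and \eqref{eq:H}, $1+s(\delta^*)\asymp T^2$ and $w^*\asymp H^*$. On $G$ we have $|\Delta_{\bb}|\leq S^{-t-2}\leq1/(ST)$. Moreover, the pair $(\bi,\bj)$ has depth $d=(\delta^*+O(\eta))S$, so that $s_d=s(\delta^*)+O(\eta T^2)$. Hence, on $G$,
\begin{equation}\label{eq:onG}
1+s_d\geq c_1T^2,\qquad\bar\lambda=w^*(1+O(\eta)),\qquad h(d)\bar\lambda=H^*(1+O(\eta)),
\end{equation}
where $c_1>0$ is a constant.

Let $\ba$ and $\ba'$ belong to $(\bi,\bj)$ and $(\bi,\bj')$. Their norms are at most $\sqrt{2q}$, and $\|\ba-\ba'\|^2\leq2tq\,d(\bj,\bj')/S$. In the trace norm this gives $\E\|\ba\ba^\top-\ba'\ba'^\top\|_{\tr}\leq Cq\eta$. The matrix $\E\ba'\ba'^\top$ is diagonal with entries $1-Q_r(d^*)$, and all but a fraction $O(1/S)$ of these have $r=t$. Therefore
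\begin{equation}\label{eq:mean}
\|\bar\M-H^*\Id\|_{\tr}\leq Cq\eta H^* .
\end{equation}

\emph{The fluctuation of $\M$.} Take two independent copies of the construction, marked by the indices $1$ and $2$. Let $V$ be the prior covariance of their weights $\lambda(\Delta_{\bbeta})$. Then
\[
\E_{\bbeta}\|\M-\bar\M\|_F^2=\E\big[1_{G_1}1_{G_2}V\,(\ba_1^\top\ba_2)^2\big].
\]
With $s_{kl}=\ba_k^\top\bSigma\ba_l$, the Fourier representation of $\lambda$ gives
\[
|V|\leq\iint\big|e^{-s_{11}\omega_1^2-s_{22}\omega_2^2-2s_{12}\omega_1\omega_2}-e^{-s_{11}\omega_1^2-s_{22}\omega_2^2}\big|\,\nu(\omega_1)\nu(\omega_2)\,d\omega_1d\omega_2 .
\]

Put $X=|s_{12}|/T^2$, and suppose that $G_1$ and $G_2$ occur. If $X\leq c_1/2$, then by \eqref{eq:onG} both quadratic forms are at least $\theta(\omega_1^2+\omega_2^2)$, where $\theta=\max(0,c_1T^2/2-1)$. Hence
\[
|V|\leq2|s_{12}|\Big(\int|\omega|e^{-\theta\omega^2}\nu(\omega)\,d\omega\Big)^2\leq CX/T^2 .
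\]
If $X>c_1/2$, we use $|V|\leq1$. In both cases $|V|\leq C(X/T^2+X^{4t+5})$.

For independent uniform profiles $\bi_1$ and $\bi_2$, the functions $\ff(\bi_1)^\top\ff(\bi_2)$ and $\ff(\bi_1)^\top\bSigma\ff(\bi_2)$ have degree at most $2t$. Their squared $L^2$ norms are $q$ and $\tr\bSigma^2\leq CT^4/S$. Each of $\ba_1^\top\ba_2$ and $s_{12}$ is a combination of four such terms, because $\bj$ is also uniform. So \eqref{eq:hyper} gives $\|\ba_1^\top\ba_2\|_4^2\leq Cq$ and $\|X\|_{8t+10}\leq CS^{-1/2}$.

Since $T\leq S^{t+1}$, the Cauchy--Schwarz inequality now yields $\E_{\bbeta}\|\M-\bar\M\|_F^2\leq CqT^{-2}S^{-1/2}$. As $\|\cdot\|_{\tr}\leq\sqrt q\,\|\cdot\|_F$, we obtain
\begin{equation}\label{eq:fluct}
\E_{\bbeta}\|\M-\bar\M\|_{\tr}\leq CqS^{-1/4}H^* .
\end{equation}

By \eqref{eq:mean}, \eqref{eq:fluct} and $\psi(x)\leq|x-1|$, we have $\E_{\bbeta}L_B\leq Cq\eta$. By \eqref{eq:onG}, $\E_{\zeta_B}[h(d)\bar\lambda]\geq(1-C\eta)H^*$. Since $\eta\log S\leq CS^{-1/5}$, this proves \eqref{eq:goal}.

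(c) Let $U_{\bb}$ be the centred multiple of the level $i_1$ with standard deviation $\sigma$. Every pair that differs in the first attribute has $|\Delta_{\bb}|\geq c\sigma$. Hence, for every design, the diagonal entries for the main effect of this attribute are at most $Ce^{-c\sigma}$. Apply \eqref{eq:had} with $\kappa=H^*\in[1,2]$. By \eqref{eq:H}, its right side is at most $Cp/S+C-c\sigma$. Dividing by $p\asymp S^t$ gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Put $N=(v-1)S$, $z=\sqrt N\rho$ and $P_r=N^{r/2}Q_r$. Then \eqref{eq:rec} reads
\[
zP_r=(1-r/S)P_{r+1}+r(v-2)N^{-1/2}P_r+rP_{r-1}.
\]
So $P_r$ is a polynomial of degree $r$ in $z$ whose coefficients converge to those of the monic Hermite polynomial $\mathrm{He}_r$. Since $p_r/p\leq CS^{r-t}$, the coefficients of $N^{t/2}(1-h)$ converge to those of $\mathrm{He}_t$, uniformly in $K$.

The function $\mathrm{He}_t^2+(\mathrm{He}_t')^2/t$ has derivative $2z(\mathrm{He}_t')^2/t$. Hence the absolute values of the extrema of $\mathrm{He}_t$ increase strictly with $|z|$. For even $t$, its minimum is therefore negative and is attained exactly at the outermost critical points $\pm z^*$. These minima are nondegenerate, because the zeros of $\mathrm{He}_t'=t\,\mathrm{He}_{t-1}$ are simple.

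Take fixed small neighbourhoods of $\pm z^*$. On these, the second derivative of $h$ with respect to $d$ satisfies $\gamma\leq-h''\leq2\gamma$ for some $\gamma\asymp S^{-t/2-1}$. In each neighbourhood $h$ has exactly one maximum, which defines $d_\pm$, and $h(d_\pm)-1\asymp S^{-t/2}$. Outside the neighbourhoods, $h$ lies below both maxima by at least $cS^{-t/2}$.

There is an integer within $1/2$ of each point $d_\pm$, and an admissible one within $1$. Hence $h^*\geq h(d_\pm)-\gamma/4$ and $h^\circ\geq h(d_\pm)-\gamma$ for both signs. In the neighbourhood of $d_\pm$ we have $h(d)\leq h(d_\pm)-\gamma(d-d_\pm)^2/2$. These inequalities imply (a), (b) and (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Put $\alpha_0=S^{-4t-4}$. We first show that
\begin{equation}\label{eq:super}
\bar\xi_d(D\times D)\geq\alpha^2/2\qquad\text{for every set $D$ with }\alpha=\Prob(D)\geq\alpha_0 .
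\end{equation}
Let $W_r$ be the squared norm of the part of $1_D$ of degree exactly $r$. Then $W_0=\alpha^2$ and $\sum_rW_r=\alpha$. By \eqref{eq:eigen}, $\bar\xi_d(D\times D)=\sum_{r=0}^SQ_r(d)W_r$.

Parseval's identity for the conditional density of $\bj$ given $\bi$, together with Stirling's formula, gives
\begin{equation}\label{eq:parseval}
\sum_{r=0}^S\binom Sr(v-1)^rQ_r(d)^2=\frac{v^S}{\binom Sd(v-1)^d}\leq C\sqrt S .
\end{equation}
Let $r_0=8t+10$. We bound the terms with $r\geq1$ in three groups.
\begin{itemize}
\item For $1\leq r<r_0$, \eqref{eq:parseval} gives $|Q_r(d)|\leq CS^{-1/4}$, and \eqref{eq:level} gives $W_r\leq C\alpha^2\log^{r_0}S$.
\item For $r_0\leq r\leq S-r_0$, and for all $r\geq r_0$ if $v\geq3$, \eqref{eq:parseval} gives $|Q_r(d)|\leq CS^{1/4-r_0/2}=CS^{-3/4}\alpha_0$. These terms contribute at most $CS^{-3/4}\alpha^2$ in total.
\item Let $v=2$ and $S-r_0<r<S$. Multiplying $1_D$ by the sign $\prod_k\bg(i_k)$ exchanges the degrees $r$ and $S-r$, so the bounds of the first group apply again.
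\end{itemize}
For $v=2$, the remaining term $r=S$ is nonnegative because $Q_S(d)=(-1)^d=1$. This proves \eqref{eq:super} for large $S$.

Consider the symmetric nonnegative measures $\mu\leq(4/\alpha_0)\bar\xi_d$ that are carried by pairs within the same class and whose marginals are at most $\Prob$. Choose one of maximal total mass. In a given class, let $D$ be the set of alternatives at which its marginal is strictly below $\Prob$. By maximality, $\mu=(4/\alpha_0)\bar\xi_d$ on $D\times D$. If $\alpha=\Prob(D)\geq\alpha_0$, then \eqref{eq:super} gives the contradiction $\alpha\geq\mu(D\times D)\geq2\alpha$.

Hence $\Prob(D)<\alpha_0$ in every class, and $\mu$ has mass at least $1-S^{3t+4}\alpha_0=1-S^{-t}$. We obtain $\zeta$ by putting the missing marginal mass at each $\bi$ on the pair $(\bi,\bi)$.

Since $\zeta$ is symmetric with uniform marginals,
\[
\M(\zeta,\nul)=\Id-\N_0-\N_1,\qquad\N_1=\sum_{\bi,\bj}\mu(\bi,\bj)\ff(\bi)\ff(\bj)^\top .
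\]
Here $\N_0\succeq\nul$ comes from the pairs $(\bi,\bi)$, and $\|\N_0\|_F\leq\tr\N_0\leq qS^{-t}\leq C$.

Let $m(\bi,\bj)$ be the density of $\mu$ with respect to $\Prob\otimes\Prob$. By \eqref{eq:parseval} it is at most $S^{4t+5}$, and its mean over $\bj$ is at most one. Put $\mathbf{F}(\bi)=\E_{\bj}[m(\bi,\bj)\ff(\bj)]$. Applying \eqref{eq:level} to $S^{-4t-5}m(\bi,\cdot)$ gives $\|\mathbf{F}(\bi)\|^2\leq C\log^tS$. Finally $\N_1=\E[\ff\mathbf{F}^\top]$, so Bessel's inequality gives $\|\N_1\|_F^2\leq\E\|\mathbf{F}\|^2\leq C\log^tS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(a) By \eqref{eq:trace} and $\log x\leq x-1$,
\begin{equation}\label{eq:upper}
\Phi(\xi,\bbeta)\leq\E_\xi[\lambda(\Delta_{\bbeta})h(d)]-1\leq h^*-1 .
\end{equation}
At a depth $d$ with $h(d)=h^*$, the proof of Lemma~\ref{lem:shape} gives $|Q_r(d)|\leq CS^{-r/2}$ for $r\leq t$. Hence
\[
\Phi(\bar\xi_d,\nul)=\sum_r\frac{p_r}p\log(1-Q_r(d))\geq h^*-1-2\sum_r\frac{p_r}pQ_r(d)^2\geq h^*-1-CS^{-t}.
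\]

For general $\bbeta$ we apply Lemma~\ref{lem:mix} with $\kappa=1$. It suffices to achieve
\begin{equation}\label{eq:goal2}
R_B\leq1-h^\circ+C\big(\|\bbeta_B\|+\log^{t+1}S\big)/S^t .
\end{equation}
If $\|\bbeta_B\|>S^{t+1}$, the choice $\zeta_B=\bar\xi$ gives $L_B\leq Cq$ and hence \eqref{eq:goal2}.

Otherwise take $\zeta_B$ from Lemma~\ref{lem:exact}, for the utility classes of $\bbeta$ and an admissible depth with $h(d)=h^\circ$. Lemma~\ref{lem:shape}(a) allows this choice. Then $\E_{\zeta_B}[1-\lambda(\Delta_{\bbeta})]\leq CS^{-t}$, and so
\[
\E_{\zeta_B}[\lambda(\Delta_{\bbeta})h(d)]\geq h^\circ-CS^{-t}.
\]
For the same reason, $\M_B(\zeta_B)$ differs from the information matrix of $\zeta_B$ at $\nul$ by at most $CqS^{-t}\leq C$ in trace norm. Since $\psi(x)\leq(x-1)^2$, Lemma~\ref{lem:exact} gives $L_B\leq C\log^tS$. This proves \eqref{eq:goal2}.

(b) The upper bound follows from (a). For the lower bound, let $m$ be the largest integer with $(2v)^m\leq S^{1/5}$. Let $U_{\bbeta}$ be the centred version of
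\[
\frac1{2v}\Big(\sigma i_1+\sum_{k=2}^m(2v)^{1-k}i_k+S^{-5/4}\sum_{k>m}i_k\Big).
\]
Each level $i_k$ has standard deviation at most $v/2$, so $\|\bbeta\|\leq\frac14\sqrt{\sigma^2+2}\leq\sigma$.

Call a pair \emph{separating} if it differs in one of the first $m$ attributes. If $k$ is the first of these, then the later attributes change the expression in parentheses by at most
\[
\tfrac12(2v)^{1-k}+vS^{-1/4}\leq\tfrac34(2v)^{1-k}.
\]
So a separating pair has $|\Delta_{\bbeta}|\geq cS^{-1/5}$, and it has $|\Delta_{\bbeta}|\geq c\sigma$ if $i_1\neq j_1$. If $v=2$, then a pair of odd depth that is not separating has $|\Delta_{\bbeta}|\geq cS^{-5/4}$.

We have $1-\lambda(x)\geq c\min(1,x^2)$ and $1\leq h^*\leq h^\circ+CS^{-t/2-1}$. Therefore
\[
\lambda(\Delta_{\bbeta})h(d)\leq
\begin{cases}
h^\circ-cS^{-2/5}&\text{for separating pairs},\\
h^\circ+CS^{-t}&\text{for all other pairs}.
\end{cases}
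\]
At inadmissible depths, the second line holds for $t=2$ because $t/2+1=t$, and for $t\geq4$ because $S^{-t/2-1}=o(S^{-5/2})$.

Let a design give weight $x$ to the separating pairs. If $x=0$, its information matrix is singular, so assume $x>0$. The $\binom mt(v-1)^t\asymp\log^tS$ diagonal entries for effects of order $t$ among the first $m$ attributes are at most $Cx$. The diagonal entries for the main effect of the first attribute are at most $Ce^{-c\sigma}$. Now \eqref{eq:had} with $\kappa=1$ gives
\[
p\,\Phi(\xi,\bbeta)\leq p(h^\circ-1)+C-c\sigma-cS^{t-2/5}x-c\log^tS\cdot\max\Big(0,\log\frac1{Cx}\Big).
\]
If $x\geq1/S$, then $S^{t-2/5}x\geq S^{3/5}$. If $x<1/S$, then the maximum is at least $c\log S$. In both cases, for large $S$,
\[
p\,\Phi(\xi,\bbeta)\leq p(h^\circ-1)-c(\sigma+\log^{t+1}S).
\]
Together with $p\,\Phi^*(\nul)\geq p(h^*-1)-C$, this proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
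By \eqref{eq:upper} and Theorem~\ref{th:sharp}(a),
\[
\E_{\xi^*}[h^*-h(d)]\leq h^*-h^\circ+C\,\frac{\|\bbeta\|+\log^{t+1}S}{S^t}=h^*-h^\circ+o(S^{-t/2-1}),
\]
where the last step uses $t\geq4$. Both claims now follow from Lemma~\ref{lem:shape}(b) and (c).
\end{proof}

\end{document}
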